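# Using Causal Diagrams to Rank Biased Complete Records Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal diagrams are used to decide whether an analysis of the complete records is unbiased. Often no available analysis is, and we ask whether the diagram can then guarantee that one is less biased than another. We answer this for the standardised risk of a binary outcome under a binary exposure. We assume one missingness indicator, which affects no other variable, and covariates unaffected by exposure or outcome. The remaining variables may take any finite number of values, and unmeasured confounding is allowed. Apart from zero bias and equal bias, there is exactly one kind of guarantee. It arises only when the outcome affects missingness, and it can be recognised from a few d-separations. For covariate sets satisfying the back-door criterion, we also determine every strict order in which the estimates and the true risk can fall. The guarantee fails for the risk difference and for outcomes with three or more levels. The results are illustrated with a study of skin cancer in airline pilots.

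**Keywords:** missing data; causal diagram; covariate adjustment; bias reduction.

## 1 Introduction

When data are incomplete, analysts often adjust for extra covariates in the hope of reducing a bias that they cannot remove. Graphical theory says little about this hope. Daniel et al.<sup>1</sup> gave conditions under which a complete records analysis has no bias, and later criteria<sup>2–4</sup> also concern its absence. Pearl and Paz<sup>5</sup> determined, for complete data, when two adjustment sets have equal bias.

Results on unequal biases are more fragmentary. In a suitably built diagram, each successive covariate can reverse an association,<sup>6</sup> and auxiliary variables can increase the bias due to missing data.<sup>7,8</sup> Under monotonicity assumptions, adjusting for a misclassified binary confounder helps<sup>9</sup> and adjusting for an instrument harms.<sup>10</sup>

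One inequality is known that needs no such assumptions. If selection depends only on a binary outcome, better predictors of the outcome leave less bias in its estimated prevalence. This follows from an identity of Tasche,<sup>11</sup> and is also a case of a theorem of Kartik, Lee and Suen<sup>12</sup> on Bayesian updating. Daniel et al. make a similar claim informally (their §4.5), and apply it to a diagram of a different shape (their §5).

In this article we ask which comparisons between biased analyses follow from an arbitrary diagram. We give the graphical form of the inequality just mentioned, including for covariate sets that are not nested. Our main contribution is the converse: in the setting of §3.1, no other guarantee exists.

We describe the motivating example in §2 and the algorithm in §3. Several missingness mechanisms are examined in §4, and the example is revisited in §5. Formal statements and proofs are in the Appendix.

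## 2 Motivating example: hair colour in a study of airline pilots

### 2.1 The study

Daniel et al. consider the effect of cosmic radiation on skin cancer in a cohort of which about half responded. In their Figure 1, age affects exposure, cancer and response, and exposure affects cancer and response. Unmeasured behaviour also affects cancer and response, and is influenced by red hair. Cancer itself has no effect on response. No set of measured covariates removes the bias.

### 2.2 An informal argument for adjustment

Their extended diagrams display the residual causes of the outcome. These causes behave like confounders once attention is restricted to the complete records. Adjusting for all of them would remove the bias, so it seems that adjusting for some of them, such as hair colour, should remove some of it.

### 2.3 Why a criterion is needed

The part removed may have been cancelling the part left behind. There is also usually more than one comparison to consider. Reports present several adjusted estimates, and readers infer from their order where the truth lies. We therefore need to know which orders the diagram excludes.

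## 3 Guidelines for comparing complete records analyses

### 3.1 Preliminary definitions

Let $\mathcal G$ be a finite directed acyclic graph, possibly with unmeasured nodes. It contains a binary exposure $A$, a binary outcome $Y$ and the indicator $R$ of a complete record. We assume that $R$ has no children and that $Y$ is not an ancestor of $A$. The candidate covariates form a set $\mathcal C$ of other nodes, none descended from $A$ or $Y$. We call $\mathcal G$ *outcome-dependent* if $Y$ is an ancestor of $R$.

**Definition 1** (model). A *model* gives each remaining node a finite set of values, of any size, and gives every node strictly positive conditional probabilities given its parents.

**Definition 2** (analysis). An *analysis* is a set $Z\subseteq\mathcal C$ or the symbol $\star$, which stands for the truth. Put
$$\theta(Z)=\sum_z pr(z)\,pr(Y=1\mid A=1,z,R=1),\qquad \theta(\star)=pr\{Y=1\mid do(A=1)\}.$$
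The *bias* of $Z$ is $\theta(Z)-\theta(\star)$.

Thus $\theta(Z)$ standardises the complete records risks to the population. It can be estimated when $Z$ is recorded for everyone, or when its distribution is known. The level $A=0$ is treated in the same way.

**Definition 3** (boundary). Let $\mathcal G^\circ$ be $\mathcal G$ without the arrows out of $A$ and $Y$. The symbol $\perp$ denotes d-separation in $\mathcal G^\circ$, with members of the conditioning set dropped from both sides. The set $an(S)$ consists of $S$ and its ancestors in $\mathcal G^\circ$. For $T\in\{A,Y,R\}$, the *Markov boundary*<sup>5</sup> $\partial_TZ$ is the smallest $B\subseteq Z$ with $T\perp Z\mid B$.

### 3.2 Algorithm for determining whether one analysis is always at least as accurate as another

Carry out steps 1–4 for each set $Z$ under consideration.

1. *Link* two of $A,Y,R$ if they are d-connected given $Z$ in $\mathcal G^\circ$.
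2. If $\mathcal G$ is not outcome-dependent, let $K$ contain those of $A$ and $R$ that can be reached from $Y$ through links. Otherwise let $K$ contain $Y$ and $R$, and also $A$ if it is linked to either.
3. Record $K$, and $\partial_TZ$ for each $T\in K$. This is the **signature** of $Z$. Give $\star$ the empty signature. Analyses with the same signature are **equivalent**, written $\approx$.
4. Call $Z$ **screened** if $\mathcal G$ is outcome-dependent and $R\perp\{Y\}\cup Z\mid A$. Call it **safe** if it also satisfies the back-door criterion, that is, if $A$ is not linked to $Y$.
5. Write $Z\preceq\star$ for every safe $Z$. Write $Z\preceq Z'$ if both sets are safe and
$$Y\perp Z\mid Z'\cap an(\{Y\}\cup Z).$$

The last d-separation always holds when $Z\subseteq Z'$. Comparing two sets takes polynomial time. We prove two conclusions in the Appendix.

- The absolute bias of $Z'$ is at most that of $Z$ in every model **if and only if** $Z'\approx\star$, or $Z'\approx Z$, or $Z\preceq Z'$.
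- Take $\star$ and any sets satisfying the back-door criterion, no two of these analyses being equivalent. A strict ranking of their values of $\theta$ occurs in some model **if and only if** it is increasing along $\preceq$ or decreasing along $\preceq$.

Intuitively, a safe analysis passes the risk in every stratum through one fixed curve, which is either concave or convex. Finer strata push the risks towards 0 and 1, where the curve does no harm. The truth corresponds to adjusting for all the residual causes in the extended diagram, after which every risk is 0 or 1.

## 4 Examples: applying the algorithm to several missingness mechanisms

Each diagram in §§4.1–4.3 contains $A\to Y\leftarrow L$.

### 4.1 Missingness driven by outcome, or by outcome and exposure

Add $Y\to R$, with or without $A\to R$. Both $\emptyset$ and $\{L\}$ are safe, and $\emptyset\preceq\{L\}\preceq\star$. The adjusted risk always lies between the crude risk and the truth. For a binary outcome, this confirms the advice attached to Figure 3(5a) of Daniel et al.

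### 4.2 Missingness driven by outcome and a covariate

Add $Y\to R\leftarrow M$. We still have $\emptyset\preceq\{L\}\preceq\star$, but $\{M\}$ and $\{L,M\}$ are not screened. The five analyses are inequivalent, so exactly 40 of their 120 rankings occur. Once $M$ has been adjusted for, adding $L$ can do harm.

For instance, let $L$ give risk 1 to a third of subjects and risk $1/4$ to the rest. Let $M$ be a fair coin. Cases and non-cases respond with probabilities $3/4$ and $1/4$ when $M=0$, and the reverse when $M=1$. Then $\theta(\{M\})=\theta(\star)=1/2$, whereas $\theta(\{L,M\})=8/15$.

### 4.3 Missingness driven by covariates alone

Add $A\leftarrow M\to R\leftarrow L$. Now $\{L\}\approx\{L,M\}\approx\star$, while $\emptyset$, $\{M\}$ and $\star$ are inequivalent and can fall in any order. The set $\{M\}$ satisfies the generalised back-door criterion of Daniel et al. and the empty set does not, yet either may give the more biased risk.

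### 4.4 Other causal measures

The guarantee $Z\preceq Z'$ concerns each risk separately. Unless $Z\approx Z'$, it fails for the risk difference in every diagram in which $A$ is an ancestor of $Y$. It also fails if $Y$ has three or more levels (Corollary 3).

Daniel et al. illustrate their claim with a linear regression. In the additive model of §A5, adjusting for $L$ is harmless under every positive outcome-driven mechanism if and only if $E(L\mid L+U)$ is linear, where $U$ is the unmeasured error. This holds, for example, when $L$ and $U$ are both normal or are identically distributed.

## 5 Application: hair colour in the study of airline pilots

The diagram of §2 is not outcome-dependent. Behaviour links cancer to response given either $\{\text{age}\}$ or $\{\text{age},\text{hair}\}$, so neither set is equivalent to $\star$. Hair colour belongs to the boundary for $R$ of the second set, so the two sets are inequivalent. All six rankings of the two estimates and the truth are therefore possible.

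Here is an artificial instance in which age and exposure have no effects. Two hair colours are equally common, and half of each group sunbathe, giving four behavioural types. The risk is 0.3 for sunbathers and 0.1 for others. Their response probabilities are 0.8 and 0.6 for one hair colour, and 0.2 and 0.4 for the other. Half the cohort responds, and the age-adjusted risk equals the true value of $1/5$. Adjusting also for hair colour gives $4/21$.

Adjustment for hair colour may well be sensible in this study, but the case for it must use knowledge beyond the diagram.

## 6 Discussion

Outcome-dependent missingness is usually regarded as the least tractable case. For the estimates studied here, it is also the only case in which a diagram can rank two inequivalent biased analyses. Even then, the guarantee is lost if the adjustment set includes a variable with a separate route to missingness, as in §4.2.

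Our results describe what a diagram implies, and do not say how often adjustment does harm. The models constructed below have many-valued covariates and small biases. Restricting the number of values, or the signs of effects, may exclude further rankings. We have not treated standardisation to the covariate distribution of the complete records.

One case is left open. The pairwise criterion covers all subsets of $\mathcal C$, but the description of joint rankings omits sets that are screened and yet fail the back-door criterion. Such sets can obey further constraints (§A4).

# Appendix

## A1 Preliminary definitions

We call $A$, $Y$ and $R$ the *terminals*. They have no children in $\mathcal G^\circ$.

We use the standard properties of d-separation:<sup>13</sup> symmetry, decomposition, composition, weak union, contraction, intersection and weak transitivity. The last implies that if $S\perp S'$ and $S\perp S'\mid T$ for a single node $T$, then $T\perp S$ or $T\perp S'$. Two consequences recur.

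**(F1)** If $B\subseteq Z$ and $T\perp Z\mid B$, then $\partial_TB=\partial_TZ$. For a set $K$ of terminals, $K\perp Z\mid\bigcup_{T\in K}\partial_TZ$.

**(F2)** Two groups of terminals with no link between them are d-separated given $Z$.

We also use the existence of a strictly positive binary distribution whose conditional independences are exactly the d-separations of a given graph.<sup>14</sup>

**Definition 4** (block). A *base law* $P$ is a distribution of the non-terminal nodes, with finitely many values, that factorises according to $\mathcal G^\circ$. Zero probabilities are allowed. A *$T$-function* is a real function of the parents of the terminal $T$ in $\mathcal G^\circ$. A *block* is a base law together with a positive $A$-function $t$ and a positive $R$-function $s$. For a block, let $Q$ be the law proportional to $Pts$, and put
$$\hat\varphi_Z=E_Q(\varphi\mid Z),\qquad \chi_Z(\varphi)=E_P(\hat\varphi_Z).$$
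Here we identify $\star$ with the set of all non-terminal nodes, so that $\chi_\star(\varphi)=E_P(\varphi)$. We drop the subscript on $\hat\varphi_Z$ when $Z$ is understood.

In a *product* of blocks, each node has one coordinate for each factor, the factors are independent, and the functions $t$ and $s$ multiply. If $\varphi$ and $\psi$ belong to different factors, then $\widehat{\varphi\psi}=\hat\varphi\hat\psi$. Moreover, $\hat\varphi$ and $\hat\psi$ can be computed within their own factors and are independent under $P$.

**Definition 5** (informativeness). Write $Z\sqsubseteq_TZ'$ if $T\perp Z\mid Z'\cap an(\{T\}\cup Z)$.

**Definition 6** (types). The *$Y$-type* $\kappa(Z)$ is the signature of $Z$ computed by the rule for diagrams that are not outcome-dependent. The *$R$-type* $\nu(Z)$ records $\partial_RZ$, whether $A$ is linked to $R$, and, if it is, $\partial_AZ$. Write $\kappa_0=\kappa(\star)$ for the empty $Y$-type, and $\nu_0=\nu(\emptyset)$.

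**Definition 7** (signing a path). Take a path with $k$ colliders that starts at a terminal and has no terminal in its interior. Removing its colliders and terminals leaves $k+1$ non-empty pieces, each with a single source. To *sign* the path, let these sources draw independent fair signs $e_0,\dots,e_k\in\{-1,1\}$, and let the other nodes of each piece copy its sign. The $i$th collider can then compute any function of $e_{i-1}$ and $e_i$.

Values may also be copied down directed paths. A node used several times keeps its values in separate coordinates, and an unused node is constant. Parity constructions of this kind are familiar from identification theory.<sup>15</sup>

The resulting zero probabilities are harmless. Each $\theta(Z)$ is continuous in the conditional probabilities wherever $pr(z)>0$ implies $pr(A=1,R=1\mid z)>0$. All our constructions have this property, so their values are limits of those in strictly positive models.

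## A2 The main results

The assumptions of §3.1 apply.

**Theorem 1.**

(a) Equivalent analyses have the same value of $\theta$ in every model.

(b) In each model, either $\theta(Z)\ge\theta(Z')$ for all analyses $Z\preceq Z'$, or $\theta(Z)\le\theta(Z')$ for all of them.

(c) Let $\mathcal F$ be a family of pairwise inequivalent analyses that contains $\star$, and in which every screened set is safe. Every strict ranking of $\mathcal F$ consistent with (b) occurs in some model.

**Theorem 2.** For any $Z,Z'\subseteq\mathcal C$, the inequality
$$|\theta(Z')-\theta(\star)|\le|\theta(Z)-\theta(\star)|$$
holds in every model if and only if $Z'\approx\star$, or $Z'\approx Z$, or $Z\preceq Z'$.

**Corollary 3.** Suppose either that (i) $A$ is an ancestor of $Y$ in $\mathcal G$ and $\theta$ is replaced by its difference between the two exposure levels, or that (ii) $Y$ has three or more levels. Then the inequality of Theorem 2 holds in every model if and only if $Z'\approx\star$ or $Z'\approx Z$.

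## A3 Proof of the main results

We use four lemmas. The first interprets $\sqsubseteq_T$. The next two allow a single model to present different mechanisms to analyses of different types. The last chooses these mechanisms to produce prescribed biases.

**Lemma 4.** Let $T$ be a terminal, and let $Z,Z'$ be sets of non-terminal nodes.

(i) If $Z\sqsubseteq_TZ'$, then $E\,h\{E(\varphi\mid Z)\}\le E\,h\{E(\varphi\mid Z')\}$ for every base law, $T$-function $\varphi$ and convex $h$.

(ii) Otherwise there are a base law and a $\pm1$-valued $T$-function $\zeta$ with $E(\zeta\mid Z)=\zeta$ and $E(\zeta\mid Z')=0$.

(iii) The relation $\sqsubseteq_T$ is transitive. It holds in both directions if and only if $\partial_TZ=\partial_TZ'$.

*Proof.* Let $Z_0=Z'\cap an(\{T\}\cup Z)$.

(i) After an affine change, $\varphi$ can serve as the probability that $T=1$. The d-separation then gives $E(\varphi\mid Z)=E\{E(\varphi\mid Z_0)\mid Z\}$. Also $E(\varphi\mid Z_0)=E\{E(\varphi\mid Z')\mid Z_0\}$. Apply Jensen's inequality twice.

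(ii) Some path from $T$ to a member of $Z\setminus Z'$ is open given $Z_0$. All its nodes lie in $an(\{T\}\cup Z)$, so none of its non-colliders is in $Z'$. Sign the path. Let the $i$th collider store $d_i=e_{i-1}e_i$ and pass it down a directed path to $Z$ or to a parent of $T$.

Let $\zeta$ be $e_0$ times the product of those $d_i$ sent to parents of $T$. It also equals $e_k$ times the product of the remaining $d_i$, so $Z$ determines it. The nodes of $Z'$ hold only values $d_i$, and $e_0$ is independent of $(d_1,\dots,d_k)$. Hence $E(\zeta\mid Z')=0$.

(iii) By (i) and (ii), $Z\sqsubseteq_TZ'$ holds exactly when $E\{E(\varphi\mid Z)^2\}\le E\{E(\varphi\mid Z')^2\}$ for all base laws and $T$-functions. This gives transitivity, and shows that equal boundaries imply both relations.

Conversely, suppose that both relations hold. Take a strictly positive binary distribution faithful to $\mathcal G^\circ$, and let $\varphi$ be the probability that $T=1$ given its parents. With $h(x)=x^2$, both Jensen steps in (i) are equalities, so $E(\varphi\mid Z)=E(\varphi\mid Z')$. By positivity, this is a function of $Z\cap Z'$. By faithfulness and (F1), both boundaries equal $\partial_T(Z\cap Z')$. ∎

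**Proof of Theorem 1(a) and (b).** We split nodes as in a single world intervention graph.<sup>16</sup> Let $P$ be the distribution obtained when the children of $A$ use the value 1 in place of $A$. It agrees with $pr$ on $\mathcal C$ and on events contained in $\{A=1\}$, and $\theta(\star)=P(Y=1)$.

Let $P_y$ be obtained when the children of $Y$ also use the fixed value $y$. It factorises according to $\mathcal G^\circ$. It agrees with $P$ on $(\mathcal C,A,Y)$ and on events contained in $\{Y=y\}$. Put $D=\bigcup_{T\in K}\partial_TZ$.

(a) If $\mathcal G$ is not outcome-dependent, then $P_y$ and $P$ agree on $(\mathcal C,A,Y,R)$. Write $K=1$ for the event that all members of $K$ equal 1. By (F1) and (F2),
$$\theta(Z)=E\left\{\frac{P(Y=1,K=1\mid Z)}{P(K=1\mid D)}\right\}=\sum_dP(d)\,P(Y=1\mid d,K=1).$$
This depends only on the signature, and equals $\theta(\star)$ when $K$ is empty.

If $\mathcal G$ is outcome-dependent, the same facts give
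$$P(Y=y,A=1,R=1\mid z)=\begin{cases}P_y(Y=y,A=1,R=1\mid d)&\text{if }A\in K,\\ P(A=1\mid z)\,P_y(Y=y,R=1\mid d)&\text{if }A\notin K.\end{cases}$$
Normalising over $y$ shows that $pr(Y=1\mid A=1,z,R=1)$ is a function of $d$ determined by the signature. Neither argument requires $Y$ to be binary.

(b) Put $r_y=P_y(R=1\mid A=1)$. For safe $Z$ we have $P(Y=y,R=1\mid A=1,z)=P(Y=y\mid z)\,r_y$. Hence
$$\theta(Z)=E\,g\{P(Y=1\mid Z)\},\qquad\theta(\star)=E\,g(Y),\qquad g(p)=\frac{r_1p}{r_1p+r_0(1-p)}.\tag{1}$$
The function $g$ is the same for all safe sets. It is concave if $r_1\ge r_0$ and convex otherwise. Lemma 4(i) and Jensen's inequality give the result. ∎

**Lemma 5.** Let $T$ be $Y$ or $R$, and let $Z,Z'$ be analyses.

(i) If they have the same $T$-type and $\partial_TZ=\partial_TZ'$, then $\hat\varphi_Z=\hat\varphi_{Z'}$ for every block and $T$-function $\varphi$.

(ii) If their $T$-types differ, then $\chi_Z(\varphi)\ne\chi_{Z'}(\varphi)$ for some block and $T$-function.

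(iii) For each $T$-type there are a block and a $T$-function for which $\chi_Z$ is 1 on analyses of that type and 0 on all others.

*Proof.* First take $T=Y$, and write $K(Z)$ for the set of terminals recorded in $\kappa(Z)$.

(i) After rescaling $t$ and $s$ and making an affine change in $\varphi$, regard them as the probabilities that $A$, $R$ and $Y$ equal 1. Then $\hat\varphi_Z=P(Y=1\mid Z,A=1,R=1)$. By (F2), only the terminals in $K(Z)$ need be conditioned on. By (F1), $Z$ can then be replaced by the union of its boundaries for $Y$ and for those terminals.

(ii) Suppose that $\chi_Z=\chi_{Z'}$ for all blocks and $Y$-functions, and that $R\in K(Z)$. We show that $R\in K(Z')$ and $\partial_RZ=\partial_RZ'$. This suffices, since both the pair $A,R$ and the pair $Z,Z'$ play symmetric roles here.

We first construct a block with $s=1$, a $Y$-function $\varphi$ and an $R$-function $\psi$ for which
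$$C_Z:=E_P\{\mathrm{cov}_Q(\varphi,\psi\mid Z)\}>0.$$
Given a link, sign a corresponding path that is open given $Z$. Let each collider store $e_{i-1}-e_i$ and pass it down to $Z$. Then $Z$ holds exactly these differences. If they all vanish, $e_0=e_k$ is conditionally a fair sign. Otherwise both $e_0$ and $e_k$ are determined.

If $Y$ is linked to $R$, take the two end signs as $\varphi$ and $\psi$, with $t=1$. If not, there are links from $Y$ to $A$ and from $A$ to $R$. Use independent constructions for these, and let $t=2+ee'$, where $e$ and $e'$ are the signs reaching $A$. Let $\varphi$ and $\psi$ be the signs reaching $Y$ and $R$. When all differences vanish, the conditional covariance is 1 in the first case and $1/2$ in the second. Otherwise it is zero. Hence $C_Z>0$.

Now adjoin any independent base law with a positive $R$-function $\sigma$, and replace $s$ by $\sigma+\varepsilon\psi$. With hats computed in the first block and $\sigma_Z=E(\sigma\mid Z)$,
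$$\chi_Z(\varphi)=E_P\left(\frac{\sigma_Z\hat\varphi+\varepsilon\,\widehat{\varphi\psi}}{\sigma_Z+\varepsilon\hat\psi}\right).$$
The derivative at $\varepsilon=0$ is $C_ZE(1/\sigma_Z)$, and likewise for $Z'$.

Taking $\sigma=1$ gives $C_{Z'}=C_Z>0$. Thus $R\in K(Z')$, since otherwise (F2) would give $Y\perp R\mid Z'\cup\{A\}$ and $C_{Z'}=0$. It follows also that $E(1/\sigma_Z)=E(1/\sigma_{Z'})$ for every $\sigma$. If the boundaries for $R$ differed, Lemma 4 would supply $\sigma=2+\zeta$ for which these expectations are $2/3$ and $1/2$ in some order.

(iii) Consider the vectors $(\chi_Z)_Z$ obtained from all blocks and $Y$-functions. They include the constants. By taking products of blocks, we see that they are closed under linear combinations and coordinatewise products. By (ii), they separate analyses of different types. An algebra of functions on a finite set that contains the constants contains the indicator of each class of points that it does not separate. Each type is a union of such classes.

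For $T=R$, add a childless node $R'$ with the same parents as $R$ in $\mathcal G^\circ$, and let it play the role of $Y$. If $Z$ omits a parent of $R$, then $R'$ is linked to $R$, and the type relative to $R'$ records exactly $\nu(Z)$. The sets containing all parents of $R$ have the empty type relative to $R'$. They also form a single $R$-type, being the sets for which $\partial_RZ$ is the whole parent set. The two partitions therefore coincide, and the result for $R'$ gives that for $R$. ∎

**Lemma 6.** There is a $\delta_0\in(0,1/2)$ with the following property. Take any block, a $Y$-function $x_\kappa$ for each $Y$-type and an $R$-function $w_\nu$ for each $R$-type, all bounded in absolute value by $\delta_0$. If $\mathcal G$ is not outcome-dependent, take every $w_\nu=0$. For $Z\subseteq\mathcal C$ with types $\kappa$ and $\nu$, put
$$m(Z)=E_P\left(\frac{\hat x_\kappa+\hat w_\nu}{1+\widehat{x_\kappa w_\nu}}\right),\qquad m(\star)=E_P(x_{\kappa_0}).\tag{2}$$
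Then $2\theta-1\to m$ along some sequence of models.

*Proof.* Let $I_\kappa$ and $J_\nu$ be averages of $n$ independent copies of the functions in Lemma 5(iii), each copy having its own block. These averages are bounded uniformly in $n$. Form the product of all these blocks with the given one, and set
$$X=\sum_\kappa I_\kappa x_\kappa,\qquad W=\sum_\nu J_\nu w_\nu.$$
For sufficiently small $\delta_0$, both are bounded by $1/2$.

Let the non-terminal nodes follow the product base law. Given their parents, let $A$, $Y$ and $R$ equal 1 with probabilities
$$\eta t,\qquad(1+X)/2,\qquad\eta s\{1+(2Y-1)W\},$$
where $\eta>0$ is small. If $\mathcal G$ is outcome-dependent, copy $Y$ down a directed path to $R$ in an extra coordinate. This path meets neither $\mathcal C$ nor $A$. Direct calculation gives
$$2\theta(Z)-1=E_P\left(\frac{\hat X+\hat W}{1+\widehat{XW}}\right),\qquad2\theta(\star)-1=E_P(X)=m(\star).$$
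Here $\hat X=\sum\hat I_\kappa\hat x_\kappa$, $\hat W=\sum\hat J_\nu\hat w_\nu$ and $\widehat{XW}=\sum\hat I_\kappa\hat J_\nu\widehat{x_\kappa w_\nu}$. By the law of large numbers, $\hat I_\kappa$ and $\hat J_\nu$ converge in probability to the indicators that $Z$ has these types. Bounded convergence gives (2). Finally, perturb each model to be strictly positive. ∎

For the last lemma, define the *cell* of $Z\subseteq\mathcal C$ as $\gamma(Z)=(\kappa(Z),\partial_YZ)$. By Lemma 4(iii), cells are partially ordered by putting $(\kappa,B)\le(\kappa,B')$ when $B\sqsubseteq_YB'$. The cell $\gamma_0=\gamma(\emptyset)$ is minimal. The pair $(\gamma(Z),\nu(Z))$ determines the signature of $Z$.

Call a vector $(b(Z))_{Z\subseteq\mathcal C}$ *attainable* if it is a limit of positive multiples of vectors of biases.

**Lemma 7.** Let $\mathcal G$ be outcome-dependent. List the cells in any order that extends their partial order and starts with $\gamma_0$. There is a function $V$ from cells to $[0,1)$, strictly increasing along the list, such that every $b$ of the following form is attainable.

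- For screened $Z$,
$$b(Z)=c_{\kappa(Z)}+\omega\{1-V(\gamma(Z))\},$$
where $\omega$ and the $c_\kappa$ are arbitrary, except that $c_{\kappa_0}=0$.
- For the other sets, $b(Z)$ is an arbitrary function of $(\gamma(Z),\nu(Z))$.

*Proof.* We construct $x_\kappa$ and $w_\nu$ depending on parameters, with $m=0$ when the parameters vanish and with $m(\star)=0$ throughout. By Lemma 6, every directional derivative of $m$ at zero is then attainable.

*Step 1: the screened sets.* We claim that $\nu(Z)=\nu_0$ if and only if $R\perp Z\mid A$. Both conditions imply $R\perp Z$, the second because $A$ is childless. When $R\perp Z$, the terminals $A$ and $R$ are linked given $Z$ exactly when they are linked given $\emptyset$. If they are not linked, both conditions hold. If they are, both are equivalent to $A\perp Z$, by composition, weak union and weak transitivity.

So if $R\perp Y\mid A$, the screened sets are those of $R$-type $\nu_0$. Otherwise there are none. Steps 2–4 treat the first case, and Step 5 makes the changes needed for the second.

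*Step 2: the missingness functions.* Let $\nu\ne\nu_0$ be the $R$-type of some $Z\subseteq\mathcal C$. Lemma 5(ii) gives an $R$-function $\psi$ with $\chi_Z(\psi)\ne\chi_\emptyset(\psi)=E_Q(\psi)$. Thus $\hat\psi_Z$ is not constant. Let $\psi_\nu$ be the difference of two independent copies of $\psi$. Then $\hat\psi_\nu$ is symmetrically distributed under $P$ and is not identically zero. By Lemma 5(i), it is the same for all sets of type $\nu$.

Rescale so that $|\psi_\nu|\le\delta_0/2$ and no two of the $\hat\psi_\nu$ share a non-zero value. The odd rational functions
$$H_\nu(x)=E_P\left(\frac{x+\hat\psi_\nu}{1+x\hat\psi_\nu}\right)$$
then have disjoint, non-empty sets of poles. Their second derivatives are therefore linearly independent. Choose $N\ge1$ so that the matrix
$$\big(H_\nu^{(k+1)}(0)\big)_{\nu\ne\nu_0,\ 1\le k\le N}\tag{3}$$
has full row rank. Put $w_\nu=\psi_\nu+\omega_\nu$ for $\nu\ne\nu_0$, and $w_{\nu_0}=\omega$.

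*Step 3: the outcome functions.* For each cell $\gamma=(\kappa,B)\ne\gamma_0$ we need a $Y$-function $\varphi_\gamma$ with $E_P(\varphi_\gamma)=0$ and the following properties. For sets $Z$ of $Y$-type $\kappa$, the variable $\hat\varphi_\gamma$ is symmetrically distributed. It vanishes unless $\gamma\le\gamma(Z)$, and it is not identically zero when $\gamma=\gamma(Z)$.

If $B\ne\emptyset$, take the sign from Lemma 4(ii) for each $Z'\subseteq\mathcal C$ with $B\not\sqsubseteq_YZ'$. These sets include $\emptyset$. Let $\varphi_\gamma$ be the product of independent copies of these signs, with $t=s=1$. It is a fair sign. Its conditional mean given $Z$ is itself if $B\sqsubseteq_YZ$, by Lemma 4(i), and is zero otherwise.

If $B=\emptyset$, then $\kappa\ne\kappa(\emptyset)$, and $\gamma$ lies below every cell of type $\kappa$. Use Lemma 5 and a difference of two copies, as in Step 2.

Take independent copies $\varphi_{\gamma1},\dots,\varphi_{\gamma N}$, with all these functions and the $\psi_\nu$ in separate factors. Summing over cells $\gamma\ne\gamma_0$ of $Y$-type $\kappa$, put
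$$x_\kappa=c_\kappa+\sum_\gamma\left(\delta\lambda_\gamma\sum_{j=1}^N\varphi_{\gamma j}+\sum_{k=1}^Na_{\gamma k}\,\varphi_{\gamma1}\cdots\varphi_{\gamma k}\right).$$
The parameters are $c_\kappa$, $\omega$, $\omega_\nu$ and $a_{\gamma k}$, with $c_{\kappa_0}=0$. Thus $m(\star)=0$. At zero parameters, every $m(Z)$ vanishes by symmetry.

Let $V(\gamma(Z))$ be $E_P(\hat x_{\kappa(Z)}^2)$ at zero parameters. By Lemma 5(i), it depends only on the cell. We have $V(\gamma_0)=0$. For any other cell $\gamma$, the value $V(\gamma)$ contains a positive multiple of $\lambda_\gamma^2$ and involves no $\lambda$ from later in the list. Choose the positive constants $\lambda_\gamma$ successively so that $V$ increases strictly. Since $V$ is proportional to $\delta^2$, we have $V<1$ for small $\delta>0$.

*Step 4: the derivatives.* For screened $Z$, formula (2) reads $m(Z)=E_P\{(\hat x_\kappa+\omega)/(1+\omega\hat x_\kappa)\}$. Its linear part at zero is $c_\kappa+\omega\{1-V(\gamma(Z))\}$, whatever the other parameters may be. It remains to show that the $\omega_\nu$ and $a_{\gamma k}$ can give arbitrary derivatives on the other sets.

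Index these sets by their pairs $(\gamma,\nu)$, with $\nu\ne\nu_0$, and proceed along the list of cells. In cell $\gamma_0$, the variable $\hat x_\kappa$ is the constant $c_\kappa$. So $m(Z)$ involves no $a_{\gamma k}$, and its derivative in $\omega_\nu$ is 1. The $\omega_\nu$ therefore deal with this cell.

In a later cell $\gamma$, the value $m(Z)$ involves no $a_{\gamma'k}$ with $\gamma'$ after $\gamma$. At zero parameters,
$$\frac{\partial m(Z)}{\partial a_{\gamma k}}=E_P\{H_\nu'(\hat x_\kappa)\,\hat\varphi_{\gamma1}\cdots\hat\varphi_{\gamma k}\}=(\delta\lambda_\gamma v_\gamma)^kH_\nu^{(k+1)}(0)+O(\delta^{k+1}),$$
where $v_\gamma=E_P(\hat\varphi_\gamma^2)>0$ is the same for all sets in the cell. To see the last equality, expand $H_\nu'$ about zero. The $\hat\varphi_{\gamma j}$ are independent with mean zero, so a monomial in this expansion contributes only if it contains each of $\hat\varphi_{\gamma1},\dots,\hat\varphi_{\gamma k}$.

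After its columns are rescaled, this matrix of derivatives converges, as $\delta\to0$, to a selection of rows of (3). Fix $\delta$ small enough for it to have full row rank in every cell, and for the bounds of Lemma 6 to hold near zero parameters. We can then choose the $a_{\gamma k}$ to give any derivatives in cell $\gamma$, without disturbing earlier cells.

*Step 5: the case without screened sets.* Now suppose that $R\not\perp Y\mid A$. By (F2), there is a collider-free path from $Y$ to $R$, or there are two such paths, from $Y$ to $A$ and from $A$ to $R$. Sign them independently, and call the signs reaching $Y$ and $R$ respectively $\xi_Y$ and $\xi_R$. Take $s=1$. Take $t=1$ in the first case and $t=2+\xi_Y\xi_R$ in the second.

A set $Z$ of $R$-type $\nu_0$ satisfies $R\perp Z$, and in the second case also $A\perp Z$. It therefore contains no node of these paths. For such a set, $\hat\xi_Y=\hat\xi_R=0$ and $\widehat{\xi_Y\xi_R}=\rho$, where $\rho$ is 1 or $1/2$.

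The paths remain open given $Z$, so $\kappa(Z)$ records that $\partial_RZ=\emptyset$. If $A$ and $R$ are linked given $\emptyset$, it also records that $\partial_AZ=\emptyset$. Hence $\kappa(Z)\ne\kappa_0$, and by Step 1 every set of $Y$-type $\kappa(Z)$ has $R$-type $\nu_0$. We may therefore redefine $w_{\nu_0}$, and $x_\kappa$ for these $Y$-types, without affecting $m(\star)$ or the argument of Step 4 for the other sets.

For a cell $\gamma=(\kappa,B)$ of such a type, let $\zeta_\gamma$ be the fair sign of Step 3 if $B\ne\emptyset$, and let $\zeta_\gamma=1$ otherwise. Using separate factors, and summing over cells of type $\kappa$, put
$$x_\kappa=\sum_\gamma(a_\gamma+\delta\xi_Y)\zeta_\gamma,\qquad w_{\nu_0}=\delta\xi_R.$$
For sets of $R$-type $\nu_0$, formula (2) becomes
$$m(Z)=E_P\left(\frac{\sum_{\gamma\le\gamma(Z)}a_\gamma\zeta_\gamma}{1+\rho\delta^2\sum_{\gamma\le\gamma(Z)}\zeta_\gamma}\right).$$
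This is a triangular linear system in the $a_\gamma$. For small $\delta$, the diagonal coefficient is positive when $\zeta_{\gamma(Z)}$ is the constant 1. Otherwise it is negative, as is seen by averaging first over the fair sign $\zeta_{\gamma(Z)}$. The derivatives on these sets are therefore arbitrary too. ∎

**Proof of Theorem 1(c).** If $\mathcal G$ is not outcome-dependent, signatures are $Y$-types. Taking the $x_\kappa$ constant in Lemma 6 gives $m(Z)=x_{\kappa(Z)}$, so every ranking occurs.

Otherwise, all safe sets have types $\kappa_0$ and $\nu_0$. The safe members of $\mathcal F$ therefore lie in distinct cells, which are ordered as by $\preceq$. Suppose that the desired ranking decreases along $\preceq$. List these cells from the highest desired value to the lowest. This list respects the partial order, so it extends to a list of all cells that does so too. We may put $\gamma_0$ first, since it is minimal and, if it is one of the safe cells, lies below all the others.

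Apply Lemma 7 with $\omega=1$ and all $c_\kappa=0$. The safe sets receive positive values $1-V$ in the desired order. The other sets in $\mathcal F$ are not screened and have distinct pairs $(\gamma,\nu)$, so they can be placed anywhere. Strict inequalities among the entries of an attainable vector and zero hold in some model. For an increasing ranking, change all signs. ∎

**Proof of Theorem 2.** Sufficiency follows from Theorem 1(a) and (b), since $Z\preceq Z'$ implies $Z'\preceq\star$.

Suppose that none of the three conditions holds. If $\mathcal G$ is not outcome-dependent, use Lemma 6 with $x_{\kappa(Z')}$ a non-zero constant and all other $x_\kappa$ zero. If both sets are safe, Theorem 1(c) gives a model with $\theta(Z')>\theta(Z)>\theta(\star)$.

In the remaining cases, Lemma 7 gives an attainable $b$ with $b(Z)=0\ne b(Z')$. All quantities not mentioned below are set to zero.

1. If $Z'$ is not screened, put $b(Z')=1$.
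2. If $Z'$ is screened and $Z$ is not, put $\omega=1$.
3. If $Z$ is safe and $Z'$ is screened but not safe, put $c_{\kappa(Z')}=1$.
4. If both are screened and $Z$ is not safe, put $\omega=1$ and $c_{\kappa(Z)}=V(\gamma(Z))-1$. Then $b(Z')$ is either $1-V(\gamma(Z'))$ or $V(\gamma(Z))-V(\gamma(Z'))$. It is non-zero because inequivalent screened sets lie in different cells. ∎

**Proof of Corollary 3.** Sufficiency follows from Theorem 1(a), whose proof applies at both exposure levels and for any number of outcome levels. Suppose that $Z'$ is equivalent to neither $\star$ nor $Z$.

If $Z\not\preceq Z'$, start from a counterexample given by Theorem 2. In case (i), copy $A$ down a directed path to $Y$, and set $Y=0$ whenever $A=0$. In case (ii), leave the extra levels unused. The biases are unchanged.

If $Z\preceq Z'$, then $Z'\not\sqsubseteq_YZ$, since otherwise the sets would be equivalent. Lemma 4 gives a fair sign $\zeta$, available to $Y$, that is determined by $Z'$ and independent of $Z$. Let $A$ be an independent coin, and let response depend on $Y$ alone.

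In case (i), let $Y=(1+\zeta)/2$ when $A=1$, and let $Y$ be an independent fair coin when $A=0$. Let cases and non-cases respond with probabilities $3/4$ and $1/4$. The true risk difference is zero. Adjusting for $Z$ gives zero, and adjusting for $Z'$ gives $-1/4$.

In case (ii), let $Y$ be uniform on $\{1,2\}$ when $\zeta=1$, and on $\{1,3\}$ otherwise. Give these three levels response probabilities $1/2$, $1/4$ and $3/4$. Then $\theta(Z)=\theta(\star)=1/2$, but $\theta(Z')=8/15$.

Each of these counterexamples survives a small perturbation to a strictly positive model. ∎

## A4 A note on screened sets that leave confounding

The restriction in Theorem 1(c) cannot be dropped. Consider the diagram with $A\leftarrow U_1\to M\leftarrow U_2\to Y$, $A\to Y\leftarrow L$ and $Y\to R$. The sets $\emptyset$, $\{M\}$ and $\{M,L\}$ are screened and inequivalent, and only $\emptyset$ is safe. The ranking
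$$\theta(\{M\})>\theta(\emptyset)>\theta(\star)>\theta(\{M,L\})$$
is consistent with Theorem 1(b), but never occurs.

Indeed, with $g$ as in (1), all three sets satisfy $\theta(Z)=E\,g\{pr(Y=1\mid A=1,Z)\}$, and $\theta(\emptyset)=g\{\theta(\star)\}$. The middle inequality makes $g$ concave, with $g(p)\ge p$. Since $L$ is independent of $(A,M)$, the variables $pr(Y=1\mid A=1,M)$ and $pr(Y=1\mid A=1,M,L)$ have the same mean, $\mu$ say. The last inequality gives $\mu\le\theta(\{M,L\})<\theta(\star)$. Hence $\theta(\{M\})\le g(\mu)<\theta(\emptyset)$, which contradicts the first.

## A5 A note on linear regression

For jointly normal variables, the benefit of adjustment follows from the selection formulae of Goldberger.<sup>17</sup> The following result gives the exact condition for a binary exposure.

**Proposition 8.** Let $Y=\beta A+L+U$, where $A$ is binary and $A$, $L$, $U$ are independent with finite positive variances. Let response occur with probability $s(Y)\in(0,1]$. Write $b_0$ and $b_1$ for the large-sample biases of the complete records least squares coefficient of $A$, without and with adjustment for $L$. Then $|b_1|\le|b_0|$ for every measurable $s$ if and only if $E(L\mid L+U)$ is a linear function of $L+U$.

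*Proof.* Centre all variables, and put $F=L+U$.

Suppose that $E(L\mid F)=\lambda F$. The non-degenerate variable $L-\lambda F$ has mean zero given $(A,F)$. This remains true in the complete records, because selection depends only on $(A,F)$. In those records, let $u>0$ be its variance, and let $v$ be the residual variance of $F$ after linear regression on $A$. The slope in that regression is $b_0$. The coefficient of $L$ in the adjusted regression is $\lambda v/(\lambda^2v+u)$, and so
$$b_1=\frac{u}{\lambda^2v+u}\,b_0.$$

Conversely, take $s=(1+\varepsilon h)/2$ with $h$ bounded. The normal equations give
$$b_0=\varepsilon\frac{E\{AF\,h(Y)\}}{\mathrm{var}(A)}+o(\varepsilon),\qquad b_1=\varepsilon\frac{E\{AU\,h(Y)\}}{\mathrm{var}(A)}+o(\varepsilon).$$
If $|b_1|\le|b_0|$ always, the second linear functional of $h$ vanishes whenever the first does. It is therefore $c$ times the first, for some constant $c$. Taking sines and cosines for $h$ gives
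$$E\big(Ae^{i\tau\beta A}\big)\,E\{(U-cF)e^{i\tau F}\}=0\qquad\text{for all real }\tau.$$
If $\beta\ne0$, the first factor vanishes only at isolated points. By continuity the second vanishes everywhere, so $E(U\mid F)=cF$ and $E(L\mid F)=(1-c)F$. ∎

The last step requires $\beta\ne0$, so the "only if" part of Proposition 8, and of its summary in §4.4, is restricted to that case. If $\beta=0$, then $b_0=b_1=0$ for every $s$, whatever the distributions of $L$ and $U$.
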